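# A Short Proof of the Null Limit of the Sum-Type Alpha Test in Conditional Factor Models with Dependent Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Feng, Ma and Wang (2026), after correcting its statement. The theorem says that a sum-type alpha statistic is asymptotically normal under serial dependence, and that a block bootstrap estimates its mean and variance. Given the factors, both the statistic and the bootstrap covariance matrix are quadratic forms in independent variables. A Lindeberg replacement and a few norm inequalities then suffice, with no blocking, coupling, martingale theory or exponential inequalities. Three examples show that the theorem is false as printed. For a well-conditioned spline design, which the original proof also requires, we prove each conclusion in exactly the range where it is true. The bootstrap centering is always valid. Normality holds if and only if no eigenvalue of the error covariance dominates. The bootstrap variance is consistent if and only if the effective rank is of smaller order than the number of blocks.

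**Keywords:** alpha test; block bootstrap; conditional factor model; Lindeberg method; quadratic forms.

## 1 Introduction

A factor model prices a collection of assets correctly when all their alphas vanish. Gibbons, Ross and Shanken (1989) gave the classical test of this hypothesis, and Pesaran and Yamagata (2024) treated cross sections larger than the sample size. Ma, Lan, Su and Tsai (2020) let the alphas and loadings change smoothly over time and estimated them by B-splines.

Serial dependence changes the centering and scaling of such tests. For mean vectors, Ayyala, Park and Roy (2017) studied $M$-dependent Gaussian data, Zhang, Chen and Qiu (2025) studied $\beta$-mixing data, and Hu, Wang and Feng (2025) studied linear processes. Ma, Feng, Wang and Bao (2024) considered alpha testing with constant loadings. Feng, Ma and Wang (2026), hereafter FMW, combined time-varying coefficients with dependent errors. Their Theorem 3.1 gives the null limit of the sum statistic and justifies its bootstrap calibration. Their results on its power, on asymptotic independence and on the Cauchy combination rest on this theorem.

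The proof in FMW is the only one we know. It uses large and small time blocks, Berbee's coupling and a martingale central limit theorem. It controls the sieve through Bernstein inequalities and sup-norm bounds on an inverse Gram matrix, and it expands the residual autocovariances term by term.

Several of our tools come from the theory for independent data. Lindeberg's method was extended to nonlinear statistics by Rotar' (1979) and Chatterjee (2006), among others. Xu, Zhang and Wu (2014) approximated the squared norm of a sample mean by a chi-square mixture, and recorded the eigenvalue criterion for its normality. Bai and Saranadasa (1996) corrected the upward bias of the plug-in estimator of $\operatorname{tr}(\Sigma^2)$, which is the effect behind our block-length condition. Fang and Koike (2020) found a related dimension barrier for the multiplier bootstrap. The link between block resampling and Bartlett weights goes back to Künsch (1989). From FMW we keep the plan of comparing with population weights and of working with the bootstrap covariance matrix, but we use none of their lemmas.

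The simplification has three parts. First, the population weights do not depend on the splines at all: they are the constant-loading weights of Ma et al. (2024). The sample weights need only be close to them in Euclidean norm, which follows from a projection argument. Second, conditioning on the factors absorbs the serial dependence of the errors into the coefficients of a quadratic form. One lemma then covers the statistic and the bootstrap. Third, passing from errors to residuals is a perturbation of rank $O(L)$, where $L$ is the spline dimension, so one trace inequality handles all lags at once. The resulting bounds also show exactly how the printed statement must be corrected.

Section 2 defines the test and Section 3 states the results. Section 4 gives the counterexamples, Section 5 discusses the consequences, and Section 6 contains the proofs.

## 2 Test procedure

For $i\le N$ and $t\le T$, the excess returns satisfy
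$$
R_{it}=\delta_i+g_i(t/T)+\beta_i(t/T)^\top f_t+e_{it},\qquad \sum_{t=1}^T g_i(t/T)=0,
$$
where $f_t\in\mathbb R^d$ is observed and $d$ is fixed. The null hypothesis is $H_0:\delta_1=\dots=\delta_N=0$. Write $R=(R_{it})$ and $E=(e_{it})=(e_1,\dots,e_T)$, both of size $N\times T$. We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for a vector of ones.

Let $B=(B_1,\dots,B_L)^\top$ be the normalized B-spline basis of fixed order $q$ on $[0,1]$, and put $\widetilde B=B-T^{-1}\sum_tB(t/T)$. Let $Z$ have rows $Z_t^\top=(\widetilde B(t/T)^\top,\ f_t^\top\otimes B(t/T)^\top)$. Let $P$ be the orthogonal projection onto the column space of $Z$, and let $M=I-P$. The weights, the estimated alphas and the sum statistic are
$$
\eta=\frac{M\mathbf 1}{T^{-1}\mathbf 1^\top M\mathbf 1},\qquad \hat\delta=T^{-1}R\eta,\qquad T_{\rm DSUM}=\|\hat\delta\|^2 .
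$$

The population weights are
$$
\check\eta_t=\frac{1-Z_t^\top\lambda}{T^{-1}\sum_s\mathbb E(1-Z_s^\top\lambda)},\qquad\text{where }\ \mathbb E(Z^\top Z)\lambda=\mathbb E(Z^\top\mathbf 1).
$$
The centered splines sum to zero, so the inverses written in FMW must be read as generalized inverses. Every solution $\lambda$ gives the same weights almost surely. With $\check\Omega_T=\operatorname{Cov}(T^{-1/2}E\check\eta)$, set
$$
\check\mu_T=T^{-1}\operatorname{tr}\check\Omega_T,\qquad \check\sigma_T^2=2T^{-2}\operatorname{tr}(\check\Omega_T^2),\qquad \check Q=\frac{T_{\rm DSUM}-\check\mu_T}{\check\sigma_T}.
$$

The feasible test uses the circular block bootstrap of Politis and Romano (1992). Let $D=\operatorname{diag}(\eta)$ and $\hat X=RMD$. Center the columns of $\hat X$ at their average and place them on a circle. Draw $n=\lceil T/\ell\rceil$ blocks with independent uniform starting points. Their lengths satisfy $\ell_1=\dots=\ell_{n-1}=\ell\ge\ell_n$ and add up to $T$. Let $T^*_{\rm DSUM}$ be the squared norm of the resampled mean, and define
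$$
\hat\mu_{B,T}=\mathbb E^*T^*_{\rm DSUM},\qquad \hat\sigma^2_{B,T}=\operatorname{Var}^*T^*_{\rm DSUM},\qquad Q_{\rm DSUM}=\frac{T_{\rm DSUM}-\hat\mu_{B,T}}{\hat\sigma_{B,T}} .
$$

## 3 Theoretical Results

### 3.1 Assumptions

Limits are taken as $N,T\to\infty$. The letters $c,C$ denote positive constants that may change from line to line.

**Assumption 3.1 (Smoothness).** The functions $g_i$ and $\beta_{ij}$ are Hölder smooth of order $r>3/2$, with a common constant. The splines have order $q\ge r$, and all knot spacings are of order $1/L$.

**Assumption 3.2 (Factors).** The process $\{f_t\}$ is strictly stationary and independent of the errors. For some $\kappa>0$, $\mathbb E\|f_t\|^{4(2+\kappa)}<\infty$ and the strong mixing coefficients satisfy $\sum_k\alpha_f(k)^{\kappa/(2+\kappa)}<\infty$. The second moment matrix of $(1,f_t^\top)^\top$ has eigenvalues in $[c,C]$.

**Assumption 3.3 (Errors).** We have $e_t=\Sigma^{1/2}\sum_{k\ge0}b_kz_{t-k}$, with $\sum_k k|b_k|<\infty$ and $\sum_kb_k\ne0$. The $z_{it}$ are independent, with mean zero, variance one and uniformly bounded eighth moments.

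Throughout, write
$$
\tau=\operatorname{tr}\Sigma,\qquad \phi=\|\Sigma\|_F,\qquad \rho=\tau^2/\phi^2\ge1 .
$$
We call $\rho$ the effective rank.

**Assumption 3.4 (Covariance).** $\tau\asymp N$.

**Assumption 3.5 (Growth rates).** $(T\rho)^{1/(2r)}\ll L\ll T/(\rho\log^2T)$ and $\sqrt\rho\ll\ell\le (T/L)^{1/2}\log T$.

**Assumption 3.6 (Design).** Let $W$ have rows $(1,f_t^\top)\otimes B(t/T)^\top$. Then $\lambda_{\min}(W^\top W)\ge cT/L$ with probability tending to one.

**Remark 3.1.** Assumptions 3.1–3.5 follow from the assumptions with the same numbers in FMW. The second sentence of Assumption 3.1 spells out the usual convention behind their approximation rate $L^{-r}$. We drop their restrictions on correlations and ask for less decay of $b_k$. We also do not need bounded factors, which their proof uses.

Assumption 3.6 holds automatically when $L^2=o(T)$; see Lemma 6.1. FMW do not list it, but the proof of their Lemma 7.2 invokes the stronger condition $L^3=o(T)$. Without a condition of this kind the statistic can be undefined (Example 3).

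### 3.2 Main theorems

Consider the conditions
$$
\text{(S)}\quad \|\Sigma\|/\|\Sigma\|_F\to0,\qquad\qquad \text{(B)}\quad \rho\ell/T\to0 .
$$

**Theorem 3.1.** *Let Assumptions 3.1–3.6 and $H_0$ hold.*

1. *Under (S), $\check Q\xrightarrow{d}\mathcal N(0,1)$.*
2. *With no further condition, $(\hat\mu_{B,T}-\check\mu_T)/\check\sigma_T\xrightarrow{p}0$.*
3. *Under (B), $\hat\sigma_{B,T}^2/\check\sigma_T^2\xrightarrow{p}1$.*

*Consequently, under (S) and (B), $Q_{\rm DSUM}\xrightarrow{d}\mathcal N(0,1)$.*

These are the four conclusions of Theorem 3.1 in FMW, where they are asserted without (S) and (B). The next theorem shows that these two conditions exclude only cases in which the conclusions are false.

**Theorem 3.2.** *Let Assumptions 3.1–3.6 and $H_0$ hold.*

1. *If $\check Q\xrightarrow{d}\mathcal N(0,1)$, then (S) holds.*
2. *We always have $\hat\sigma_{B,T}^2/\check\sigma_T^2\ge1-o_p(1)$. If this ratio tends to one in probability, then (B) holds.*
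3. *If $Q_{\rm DSUM}\xrightarrow{d}\mathcal N(0,1)$, then (S) and (B) both hold.*

## 4 Examples

In all three examples $d=1$, $r=q=4$, the coefficient functions are zero, and the $e_t$ are i.i.d. $\mathcal N(0,\Sigma)$. Each example satisfies every printed assumption of FMW. Beyond our Assumptions 3.1–3.5, those require here that $\log^2N\le\rho\ll T^{7/9}(\log T)^{-16/9}$, and that the correlations stay away from $\pm1$ and have bounded row sums of squares. They also restrict a bandwidth used only by the max test, for which $\lceil\log^2T\rceil$ is admissible.

In Examples 1 and 2 the factors are i.i.d. random signs, $L\asymp T^{1/4}$ and $\ell\asymp T^{0.37}$. Thus the factors are bounded and $L^3=o(T)$.

**Example 1 (normality fails).** Take $N\asymp T^{1/2}$ and $\Sigma=I+N^{-1/2}\mathbf 1\mathbf 1^\top$. All correlations equal $1/(1+\sqrt N)$. Moreover $\phi^2\sim2N$, $\rho\sim N/2$ and $\|\Sigma\|^2/\phi^2\to1/2$. By (6.9) below,
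$$
\check Q\xrightarrow{d}(\zeta_1^2-1)/2+\zeta_2/\sqrt2,
$$
where $\zeta_1,\zeta_2$ are independent standard normal variables. Remark 3.1 of FMW mentions a spectral-norm bound that is absent from their assumptions. Such a bound would imply (S), so this defect may be only an omission.

**Example 2 (the bootstrap variance fails).** Take $N\asymp T^{0.7}$ and $\Sigma=I$, so that $\rho=N$. Assumption 3.5 reads $T^{0.2125}\ll L\ll T^{0.3}/\log^2T$ and $T^{0.35}\ll\ell\lesssim T^{0.375}\log T$, and it holds. However, $\rho\ell/T\asymp T^{0.07}$. By Theorem 3.2, the bootstrap variance is inconsistent and $Q_{\rm DSUM}$ does not tend to $\mathcal N(0,1)$.

No spectral bound removes this example. The proof in FMW takes the Frobenius error of a sample autocovariance matrix to be of order $T^{-1/2}\phi$. For i.i.d. Gaussian vectors at lag zero, its mean square is $(\tau^2+\phi^2)/T$.

**Example 3 (the statistic is undefined).** Fix $\theta\in(1/2,1)$ and $2<a<1/(1-\theta)$. Take $\Sigma=I$, $L\asymp T^\theta$ and $N\asymp\ell\asymp T^{(1-\theta)/2}$, so that (S) and (B) hold. Let $Y_s$, $s\in\mathbb Z$, be i.i.d. nonnegative integers with $\mathbb P(Y_s>j)=(j+2)^{-a}$ for $j\ge0$. Put $f_t=1$ if $Y_s>t-s$ for some $s\le t$, and $f_t=0$ otherwise.

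This process is stationary and nondegenerate. Outside an event of probability $O(k^{1-a})$, the sequence $(f_t)_{t\ge k}$ agrees with a function of $(Y_s)_{s\ge1}$. Hence $\alpha_f(k)=O(k^{1-a})$, and Assumption 3.2 holds for large $\kappa$.

Since $T(T/L)^{-a}\to\infty$, for any fixed $C$ some $s\in[1,T/2]$ has $Y_s>CT/L$ with probability tending to one. Then $f_t=1$ throughout the support of some $B_l$. So $f_tB_l(t/T)-\widetilde B_l(t/T)$ is a positive constant in $t$, and $M\mathbf 1=0$. In particular, the exponent in the sufficient condition $L^2=o(T)$ cannot be improved under Assumption 3.2 alone.

## 5 Discussion

Condition (B) already follows from Assumption 3.5 when $\rho\ll\sqrt{TL}/\log T$. A block length satisfying both exists exactly when $\rho=o(T^{2/3})$. If $\|\Sigma\|$ is bounded, this means $N=o(T^{2/3})$.

When (S) holds but (B) fails, the two theorems show that the test still controls its asymptotic size at any level below $1/2$, although its variance estimate is inflated. This is consistent with the simulations of FMW, who report sizes of 0.2%–0.7% at the 5% level for $N=500$ and independent errors. A split-sample variance estimator, as in Ma et al. (2024), may remove (B); we have not proved this. We make no claim about the max-type and combination tests.

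## 6 Appendix

### 6.1 Auxiliary lemmas

Assumption 3.5 enters only through
$$
\rho TL^{-2r}\to0,\qquad \rho L/T\to0,\qquad \sqrt\rho/\ell\to0,\qquad \sqrt\rho\,\ell L/T\le(\rho L/T)^{1/2}\log T\to0. \tag{6.1}
$$
We use three classical facts.

*Splines* (de Boor, 2001, Chapters IX and XII; DeVore and Lorentz, 1993, Chapter 5). We have $B_l\ge0$ and $\sum_lB_l=1$. Each function in Assumption 3.1 is uniformly within $CL^{-r}$ of a spline. Also $\int_0^1BB^\top\succeq cL^{-1}I$. Since $L=o(T)$, each knot interval contains a diverging number of grid points. Comparing sums with integrals for polynomials of fixed degree therefore gives $\sum_tB(t/T)B(t/T)^\top\succeq c(T/L)I$.

*Covariances* (Davydov, 1968). If two variables generate $\sigma$-fields with mixing coefficient $\alpha$, their covariance is at most $C\alpha^{\kappa/(2+\kappa)}$ times the product of their $L^{2+\kappa}$ norms in absolute value. Let $\pi_t$ be a fixed polynomial of degree at most two in $(f_t,f_{t+h})$. It follows that, for nonrandom $w_t$,
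$$
\sum_s|\operatorname{Cov}(\pi_t,\pi_s)|\le C(1+|h|),\qquad \operatorname{Var}\Big(\sum_tw_t\pi_t\Big)\le C(1+|h|)\sum_tw_t^2 . \tag{6.2}
$$

*Linear and quadratic forms* (Whittle, 1960). If $z$ has independent centered entries with bounded eighth moments, then
$$
\|w^\top z\|_{L^4}\le C\|w\|,\qquad \|z^\top Gz-\mathbb Ez^\top Gz\|_{L^4}\le C\|G\|_F. \tag{6.3}
$$
These bounds extend to our infinite sums by truncation.

Write $E=\Sigma^{1/2}\Xi\Psi$, where $\Xi=(z_{ik})_{i\le N,\,k\le T}$ and $\Psi_{kt}=b_{t-k}$, with $b_j=0$ for $j<0$. Put
$$
A=\Psi^\top\Psi=(a_{t-s}),\qquad a_h=\sum_kb_kb_{k+|h|}.
$$
Then $\|A\|\le\sum_h(1+|h|)|a_h|\le C$.

We may take $\Xi$ independent of the factors. Let $\mathbb E_f$ denote expectation given the factors. Conditional moment bounds yield $O_p$ bounds by Markov's inequality. If a matrix $X$ depends only on the factors, then (6.3) for each entry of $EX$, followed by Minkowski's inequality, gives
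$$
\mathbb E_f\|EX\|_F^4\le C\tau^2\|X\|_F^4. \tag{6.4}
$$

**Lemma 6.1 (The sieve).** *Let $\gamma=(\mathbb Ef_tf_t^\top)^{-1}\mathbb Ef_t$ and $\omega=1-\gamma^\top\mathbb Ef_t$.*

(a) *We have $\check\eta_t=(1-\gamma^\top f_t)/\omega$ and $\|\eta-\check\eta\|^2=O_p(L)$.*

(b) *Under $H_0$, $RM=(E+U)M$, where $U$ depends only on the factors and $\|U\|_F^2=o_p(\tau/\rho)$.*

(c) *Assumption 3.6 follows from the other assumptions if $L^2=o(T)$.*

*Proof.* (a) The variable $1-\gamma^\top f_t$ is orthogonal to $f_t$, and its mean is $\omega=\mathbb E(1-\gamma^\top f_t)^2\ge c$. It has the form $1-Z_t^\top\lambda$ because $\sum_lB_l=1$. This $\lambda$ solves the population normal equations because $\sum_t\widetilde B(t/T)=0$. The formula follows, and $\mathbb E\check\eta_t=1$, $\mathbb E\check\eta_tf_t=0$.

Hence the vector
$$
y=\sum_t(\check\eta_t-1,\ \check\eta_tf_t^\top)^\top\otimes B(t/T)
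$$
has mean zero, and (6.2) gives $\mathbb E\|y\|^2\le C\sum_{t,l}B_l(t/T)^2\le CT$. Write $x=P\check\eta$ as $W\vartheta$, where the intercept spline sums to zero over the grid. That constraint gives $\check\eta^\top x=y^\top\vartheta$. On the event in Assumption 3.6,
$$
\|x\|^2=\check\eta^\top x=y^\top\vartheta\le C\|y\|(L/T)^{1/2}\|x\|,
$$
so $\|x\|^2=O_p(L)$. Since $M\mathbf 1=\omega M\check\eta$,
$$
\eta=\frac{\check\eta-x}{T^{-1}\mathbf 1^\top(\check\eta-x)} .
$$
The denominator is $1+O_p(\sqrt{L/T})$ and $\|\check\eta\|^2=O_p(T)$. This proves (a).

(b) Let $U_{it}$ be the spline approximation error of $g_i(t/T)+\beta_i(t/T)^\top f_t$. Centering the approximant of $g_i$ at most doubles its error. Thus $|U_{it}|\le CL^{-r}(1+\|f_t\|)$, and $\|U\|_F^2=O_p(NTL^{-2r})=o_p(\tau/\rho)$.

(c) We have $\mathbb EW^\top W\succeq c(T/L)I$. By (6.2),
$$
\mathbb E\|W^\top W-\mathbb EW^\top W\|_F^2\le C\sum_{t,l,l'}B_l(t/T)^2B_{l'}(t/T)^2\le CT=o(T^2/L^2).\qquad\square
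$$

For a $T\times T$ matrix $K$, define
$$
v(K)=T^{-1}\sum_{t,s}K_{ts}\,a_{t-s}\,\mathbb E(\check\eta_t\check\eta_s),\qquad v_T=v(\mathbf 1\mathbf 1^\top).
$$
Then $\check\Omega_T=v_T\Sigma$. Jensen's inequality gives $v_T=T^{-1}\mathbb E\check\eta^\top A\check\eta\ge T^{-1}\mathbf 1^\top A\mathbf 1\to(\sum_kb_k)^2>0$. Therefore
$$
T\check\mu_T=v_T\tau,\qquad T\check\sigma_T=\sqrt2\,v_T\phi,\qquad v_T\asymp1. \tag{6.5}
$$
As $\tau=\sqrt\rho\,\phi$, we need to recover $v_T$ to within $o_p(\rho^{-1/2})$. Put $\check D=\operatorname{diag}(\check\eta)$.

**Lemma 6.2 (The time direction).** *Let $K\succeq0$ be nonrandom with diagonal entries at most one, and let $J=T^{-1}\check DK\check D$.*

(a) *We have $\operatorname{tr}(AJ)=v(K)+o_p(\rho^{-1/2})$.*

(b) *If $\|K\|\le\ell$, then $\operatorname{tr}(MAMJ)=v(K)+o_p(\rho^{-1/2})$ and $\|J\|_F^2=O_p(\ell/T)$.*

*Proof.* (a) The variable $\operatorname{tr}(AJ)=T^{-1}\sum_ha_h\sum_tK_{t,t+h}\check\eta_t\check\eta_{t+h}$ has mean $v(K)$. Since $|K_{ts}|\le1$, (6.2) bounds its standard deviation by $CT^{-1/2}\sum_h|a_h|(1+|h|)^{1/2}=o(\rho^{-1/2})$.

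(b) For a square matrix $Y$, the matrices $YY^\top$ and $Y^\top Y$ are orthogonally similar. So $TJ$ is orthogonally similar to
$$
K^{1/2}\check D^2K^{1/2}=m_2K+F,\qquad m_2=\mathbb E\check\eta_t^2,\quad F=K^{1/2}(\check D^2-m_2I)K^{1/2}.
$$
Here $\|K\|_F^2\le\|K\|\operatorname{tr}K\le\ell T$, and by (6.2),
$$
\mathbb E\|F\|_F^2=\sum_{t,s}K_{ts}^2\operatorname{Cov}(\check\eta_t^2,\check\eta_s^2)\le CT .
$$
This proves the bound on $\|J\|_F$.

The matrix $A-MAM=PA+MAP$ has rank $O(L)$ and bounded norm. Its trace norm is thus $O(L)$ and its Frobenius norm is $O(\sqrt L)$. Hence
$$
|\operatorname{tr}\{(A-MAM)J\}|\le \frac CT\big(L\|K\|+\sqrt L\,\|F\|_F\big)=O_p\big(\ell L/T+\sqrt{L/T}\big).
$$
This is $o_p(\rho^{-1/2})$ by (6.1), and (a) completes the proof. $\square$

**Lemma 6.3 (The cross-sectional direction).** *Let $H$ and $\check H$ be matrices with $T$ rows that depend only on the factors. Suppose $\|\check H\|_F=O_p(1)$ and $\|H-\check H\|_F=o_p(\rho^{-1/2})$.*

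(a) *The trace and the Frobenius norm of $(E+U)HH^\top(E+U)^\top-E\check H\check H^\top E^\top$ are $o_p(\phi)$.*

(b) *Put $\Gamma=\check H^\top A\check H$ and $\Delta=E\check H\check H^\top E^\top-(\operatorname{tr}\Gamma)\Sigma$. For every nonrandom $G$,*
$$
\mathbb E_f|\operatorname{tr}(G\Delta)|^4\le C\|\Sigma^{1/2}G\Sigma^{1/2}\|_F^4\|\Gamma\|_F^4,\qquad \mathbb E_f\|\Delta\|_F^4\le C\tau^4\|\Gamma\|_F^4. \tag{6.6}
$$

*Proof.* (a) Let $X=(E+U)H$ and $Y=E\check H$. By (6.4) and Lemma 6.1(b), $\|Y\|_F=O_p(\sqrt\tau)$ and $\|X-Y\|_F=o_p(\sqrt{\tau/\rho})$. Both quantities in question are bounded by $\|X-Y\|_F(\|X\|_F+\|Y\|_F)=o_p(\phi)$.

(b) Given the factors, $\operatorname{tr}(G\Delta)$ is a centered quadratic form in the $z_{ik}$ with matrix
$$
(\Sigma^{1/2}G\Sigma^{1/2})\otimes(\Psi\check H\check H^\top\Psi^\top).
$$
The second factor has Frobenius norm $\|\Gamma\|_F$, so (6.3) gives the first bound. In particular, $(\mathbb E_f\Delta_{ij}^4)^{1/2}\le C\Sigma_{ii}\Sigma_{jj}\|\Gamma\|_F^2$. Summing over $i,j$ by Minkowski's inequality gives the second. $\square$

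**Lemma 6.4 (Lindeberg replacement).** *Let $w$ be a nonrandom unit vector, $\xi=\Xi w$ and $\zeta\sim\mathcal N(0,I_N)$. Let $\Lambda$ be symmetric with $\|\Lambda\|_F=1$. If $\psi$ has three bounded derivatives, then*
$$
|\mathbb E\psi(\xi^\top\Lambda\xi)-\mathbb E\psi(\zeta^\top\Lambda\zeta)|\le C\sup_k|w_k|, \tag{6.7}
$$
*where $C$ depends on $\psi$ only through those derivative bounds.*

*Proof.* Replace the $z_{ik}$ one at a time by independent standard normal variables. At step $(i,k)$, let $\xi'$ be the current vector with that term deleted, and let $Y=(\Lambda\xi')_i$. Inserting a variable $z$ changes the quadratic form by
$$
\epsilon=2w_kzY+w_k^2z^2\Lambda_{ii}.
$$
Let $s_i\le1$ be the norm of the $i$th row of $\Lambda$. Then $|\Lambda_{ii}|\le s_i$, and $\|Y\|_{L^4}\le Cs_i$ by (6.3). For either choice of $z$,
$$
\mathbb E|\epsilon^2-4w_k^2z^2Y^2|+\mathbb E|\epsilon|^3\le C|w_k|^3s_i^2 .
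$$
Given $\xi'$, the means of $\epsilon$ and of $4w_k^2z^2Y^2$ are the same for both choices. By Taylor's formula at $\xi'^\top\Lambda\xi'$, the step changes the expectation by at most $C|w_k|^3s_i^2$. Sum over $(i,k)$, using $\sum_is_i^2=\sum_kw_k^2=1$. The partially replaced vectors converge in $L^2$ to a standard normal vector, which justifies the infinite sum. $\square$

### 6.2 Proof of Theorem 3.1

**The statistic.** Since $M\eta=\eta$, we have $\hat\delta=T^{-1}(E+U)\eta$. Apply Lemma 6.3(a) with $H=T^{-1/2}\eta$ and $\check H=T^{-1/2}\check\eta$; its hypotheses follow from Lemma 6.1(a) and (6.1). We obtain
$$
T\cdot T_{\rm DSUM}=\hat v\,\xi^\top\Sigma\xi+o_p(\phi),\qquad \hat v=T^{-1}\check\eta^\top A\check\eta,\quad \xi=\Xi w,\quad w=\Psi\check\eta/\sqrt{T\hat v}.
$$
Here $\|w\|=1$, so $\xi^\top\Sigma\xi=O_p(\tau)$. Lemma 6.2(a) with $K=\mathbf 1\mathbf 1^\top$ gives $\hat v=v_T+o_p(\rho^{-1/2})$. By (6.5),
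$$
\check Q=\frac{\xi^\top\Sigma\xi-\tau}{\sqrt2\,\phi}+o_p(1). \tag{6.8}
$$

Since $\sum_t\check\eta_t^4=O_p(T)$, we have $\sup_k|w_k|\le C\max_t|\check\eta_t|/\sqrt{T\hat v}=O_p(T^{-1/4})$. Apply (6.7) given the factors, with $\Lambda=\Sigma/\phi$, and diagonalize. For every bounded $\psi$ with three bounded derivatives,
$$
\mathbb E\psi(\check Q)-\mathbb E\psi(S_N)\to0,\qquad S_N=2^{-1/2}\sum_j\nu_j(\zeta_j^2-1), \tag{6.9}
$$
where $\nu_1\ge\dots\ge\nu_N\ge0$ are the eigenvalues of $\Sigma/\phi$. We have $\sum_j\nu_j^2=1$, and (S) gives $\sum_j\nu_j^3\le\nu_1\to0$. Lyapunov's theorem proves part 1.

**The bootstrap mean.** Let $\chi_m\in\{0,1\}^T$ be the indicator of the $m$th sampled block, so that $\mathbb E^*\chi_m=(\ell_m/T)\mathbf 1$. Then
$$
T\cdot T^*_{\rm DSUM}=\Big\|\sum_mV_m\Big\|^2,\qquad V_m=T^{-1/2}\hat X(\chi_m-\mathbb E^*\chi_m).
$$
Given the data, the $V_m$ are independent and centered. Their sum has covariance matrix
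$$
\Omega_B=T^{-1}\hat XK\hat X^\top,\qquad K=\sum_m\operatorname{Cov}^*(\chi_m).
$$
We have $0\preceq K\preceq\sum_m\mathbb E^*\chi_m\chi_m^\top$. The last matrix has nonnegative entries, unit diagonal and row sums $\sum_m\ell_m^2/T\le\ell$. So $K$ satisfies all the hypotheses of Lemma 6.2.

Let $|t-s|_T$ denote circular distance. Once $2\ell\le T$, counting the blocks that contain both $t$ and $s$ gives
$$
K_{ts}=\sum_m\Big\{\frac{(\ell_m-|t-s|_T)_+}{T}-\frac{\ell_m^2}{T^2}\Big\}=\Big(1-\frac{|t-s|_T}{\ell}\Big)_++O(\ell/T). \tag{6.10}
$$
Therefore $|v(K)-v_T|\le C\sum_h|a_h|(|h|/\ell+\ell/T)=o(\rho^{-1/2})$.

Now take $H=T^{-1/2}MDK^{1/2}$ and $\check H=T^{-1/2}M\check DK^{1/2}$, so that $\Omega_B=(E+U)HH^\top(E+U)^\top$. Lemma 6.3 applies because $\|\operatorname{diag}(x)K^{1/2}\|_F\le\|x\|$ for every $x$. By Lemma 6.2(b),
$$
\operatorname{tr}\Gamma=\operatorname{tr}(MAMJ)=v_T+o_p(\rho^{-1/2}),\qquad \|\Gamma\|_F\le\|A\|\|J\|_F=O_p(\sqrt{\ell/T}).
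$$
Lemma 6.3 now yields
$$
\Omega_B=v_T\Sigma+\Delta+\mathcal R,\qquad |\operatorname{tr}\mathcal R|+\|\mathcal R\|_F=o_p(\phi), \tag{6.11}
$$
and
$$
\operatorname{tr}\Delta=O_p\big(\phi\sqrt{\ell/T}\big),\qquad \|\Delta\|_F=O_p\big(\phi\sqrt{\rho\ell/T}\big). \tag{6.12}
$$
Thus $T\hat\mu_{B,T}=\operatorname{tr}\Omega_B=v_T\tau+o_p(\phi)$. By (6.5), this is part 2.

**The bootstrap variance.** Let $\Omega_m=\operatorname{Cov}^*(V_m)$. In the expansion $\|\sum_mV_m\|^2=\sum_m\|V_m\|^2+2\sum_{m<m'}V_m^\top V_{m'}$, all terms are uncorrelated. Hence
$$
T^2\hat\sigma_{B,T}^2=2\|\Omega_B\|_F^2+\sum_m\big\{\operatorname{Var}^*\|V_m\|^2-2\|\Omega_m\|_F^2\big\}. \tag{6.13}
$$
Under (B), the first term is $2v_T^2\phi^2\{1+o_p(1)\}$ by (6.11) and (6.12).

The last sum is at most $CT^{-2}\sum_m\mathbb E^*\|\hat X\chi_m\|^4$ in absolute value. For a fixed block with indicator $\chi$, (6.4) gives
$$
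\mathbb E_f\|\hat X\chi\|^4\le C(\tau+\|U\|_F^2)^2\|D\chi\|^4 .
$$
By the Cauchy–Schwarz inequality,
$$
\|D\chi\|^4\le8\sum_{t\in\text{block}}\big\{\ell\check\eta_t^4+\|\eta-\check\eta\|^2(\eta_t-\check\eta_t)^2\big\}.
$$
Since $\sum_m\mathbb E^*\chi_m=\mathbf 1$, it follows that $\sum_m\mathbb E^*\|D\chi_m\|^4=O_p(\ell T+L^2)$. The sum in (6.13) is therefore
$$
O_p\{\phi^2(\rho\ell/T+\rho L^2/T^2)\}=o_p(\phi^2).
$$
This proves part 3, and Slutsky's theorem gives the limit of $Q_{\rm DSUM}$. $\square$

### 6.3 Proof of Theorem 3.2

**Part 1.** The variable $S_N$ in (6.9) satisfies
$$
\mathbb ES_N^2=1,\qquad \mathbb ES_N^3=2\sqrt2\sum_j\nu_j^3,\qquad \mathbb ES_N^4=3+12\sum_j\nu_j^4\le15 .
$$
If $\check Q\xrightarrow{d}\mathcal N(0,1)$, then $S_N$ has the same limit. By uniform integrability $\mathbb ES_N^3\to0$, so $\nu_1\to0$. This is (S).

**Part 2.** We keep the bootstrap notation of Section 6.2. The matrices $\Omega_1,\dots,\Omega_{n-1}$ are equal, so
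$$
\sum_m\|\Omega_m\|_F^2\le\|\Omega_B\|_F^2/(n-1)+(\operatorname{tr}\Omega_n)^2 .
$$
By (6.4) and $\mathbb E^*\|D\chi_n\|^2\le\ell\|\eta\|^2/T$, we have $\operatorname{tr}\Omega_n=O_p(\tau\ell/T)=o_p(\phi)$. Also, (6.6) with $G=\Sigma$ gives $\operatorname{tr}(\Sigma\Delta)=o_p(\phi^2)$. Since $n\to\infty$, (6.11) and (6.13) imply
$$
\frac{\hat\sigma_{B,T}^2}{\check\sigma_T^2}\ge\{1-o_p(1)\}\Big(1+\frac{\|\Delta\|_F^2}{v_T^2\phi^2}\Big). \tag{6.14}
$$
This proves the first claim.

For the second, suppose that $\rho\ell/T\ge c$ along a subsequence. Then $\rho\to\infty$ along it. We bound $\|\Gamma\|_F$ and then $\|\Delta\|_F$ from below.

Since $0\preceq K^2/\ell\preceq K$, Lemma 6.2(b) applies to $K^2/\ell$. By (6.10), for each fixed $h$ and uniformly in $t$,
$$
(K^2/\ell)_{t,t+h}\to\int_{-1}^1(1-|u|)^2\,du=2/3 .
$$
Dominated convergence gives $v(K^2/\ell)=2v_T/3+o(1)$. Hence, with probability tending to one,
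$$
\|\Gamma\|_F\ge\frac{\operatorname{tr}(\Gamma K)}{\|K\|_F}\ge\frac{\ell\{v(K^2/\ell)+o_p(1)\}}{\sqrt{\ell T}}\ge c\sqrt{\ell/T}. \tag{6.15}
$$

Write $\Delta=\Sigma^{1/2}\Theta\Sigma^{1/2}$, where $\Theta=\Xi\Psi\check H\check H^\top\Psi^\top\Xi^\top-(\operatorname{tr}\Gamma)I$. The rows of $\Xi$ are independent. So, given the factors, the entries $\Theta_{ij}$ with $i\le j$ are centered and uncorrelated, and those with $i<j$ have variance $\|\Gamma\|_F^2$. Keeping only the latter,
$$
\mathbb E_f\|\Delta\|_F^2\ge\sum_{i\ne j}(\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2)\|\Gamma\|_F^2\ge\tau^2(1-\rho^{-1})\|\Gamma\|_F^2 .
$$
The Paley–Zygmund inequality states that $\mathbb P(X\ge\mathbb EX/2)\ge(\mathbb EX)^2/(4\mathbb EX^2)$ for $X\ge0$. With (6.6), it shows that $\|\Delta\|_F^2\ge\tau^2\|\Gamma\|_F^2/4$ with conditional probability at least $c$. By (6.14) and (6.15), the variance ratio then exceeds $1+c$ with probability bounded away from zero. So it does not tend to one.

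**Part 3.** Put $u_T=\check\sigma_T/\hat\sigma_{B,T}$. By part 2 and Theorem 3.1(2), $u_T\le1+o_p(1)$ and $Q_{\rm DSUM}=u_T\check Q+o_p(1)$. The pair $(\check Q,u_T)$ is tight. Let $(S,u)$ be any subsequential weak limit. Then $0\le u\le1$, and $\mathbb ES^2=1$ by (6.9) and the fourth moment bound in part 1.

If $Q_{\rm DSUM}\xrightarrow{d}\mathcal N(0,1)$, then $uS$ is standard normal. Hence $\mathbb E(1-u^2)S^2=0$ and $S\ne0$ almost surely, which forces $u=1$. Thus $u_T\xrightarrow{p}1$ and $\check Q\xrightarrow{d}\mathcal N(0,1)$. Parts 1 and 2 give (S) and (B). $\square$
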